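\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Exact Limit of Stable Weight Quantization\\ in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized weights make the training loss nonconvex. A replica calculation of Kashiwamura, Sakata and Imaizumi suggests tuning the quantizer so that the problem remains stable. We determine how far this idea can go in their model: penalized least squares with Gaussian design, Gaussian true weights and nonzero Gaussian noise, where the sample size $M$ is proportional to the dimension $N$. We call a problem stable when all its near-minimizers are close together. We allow any data-independent penalty on a ball, and any weight format made of $O(N)$ bits and $pN$ real numbers on which the weights depend affinely. We prove three results: (i) for every finite alphabet with at least two levels and every ridge coefficient, the loss has exponentially many well separated near-minimizers; (ii) a general scheme avoids this only if its generalization error is asymptotically at least an explicit value $E^*(p)$, which does not depend on the number of bits; and (iii) stable soft quantizers come arbitrarily close to $E^*(p)$, and they lose stability at an explicit threshold. In the low-noise limit, stable learning at the Bayes-optimal error requires $\min(M,N^2/M)$ unquantized parameters to leading order.
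\end{abstract}

\section{Introduction}

Large learning models are commonly stored with a few bits per weight. A practical format often keeps some numbers in high precision as well, for example a scale for each group of weights or a set of exceptional weights. Training in such a format is a nonconvex problem, and one would like to choose the format so that this problem behaves well.

Kashiwamura, Sakata and Imaizumi \cite{KSI} studied this question for high-dimensional linear regression by the replica method. They divided the quantization hyperparameters into a replica symmetric (RS) phase and a replica symmetry breaking (RSB) phase. They associated the RSB phase with exponentially many local minima and recommended avoiding it. In their diagrams the RS phase grows with more bits, stronger regularization and a non-uniform grid.

It is natural to ask how much further a better design could enlarge the stable phase. One may use vector codebooks, learned scales, mixed precision, or regularizers that couple the coordinates. The replica criterion covers none of these in general. It is delicate even for scalar quantizers, because it involves the squared derivative of a step function.

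In this study, we pose the question directly for the loss landscape and answer it exactly in the Gaussian model of \cite{KSI}, with nonzero noise and $M/N\to\alpha$. A problem is \emph{stable} if its near-minimizers are all close together. It is \emph{glassy} if exponentially many of them are well separated. We allow every data-independent penalty on a ball. We allow every format that describes the weights by $O(N)$ bits and $pN$ real numbers, the latter entering affinely. Our contributions are as follows.
\begin{itemize}
\item The quantized regression of \cite{KSI} is glassy for all values of its hyperparameters, with uniform or non-uniform grids (Corollary \ref{cor:scalar}).
\item For a general scheme, either the landscape is glassy or the normalized overlap of the minimizer with the true weights is asymptotically at most $\sqrt{\alpha p}$. The number of bits does not enter this bound (Theorem \ref{thm:main}).
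\item The best generalization error of a stable scheme is
\[
E^*(p)=\frac{\sigma^2+\rho(1-\sqrt{\alpha p})^2}{2(1-p)}
\]
up to an explicit fraction $p_*$, beyond which it equals the Bayes-optimal error (Theorem \ref{thm:tradeoff}). Here $\rho$ and $\sigma^2$ are the signal and noise variances.
\item A soft quantizer on a randomly shifted grid approaches this curve. Below an explicit curvature all its local minima are asymptotically global, and above that curvature it is glassy (Theorem \ref{thm:soft}).
\end{itemize}
No step uses the replica trick. Our lower bounds count near-minimizers. They make no claim about energy barriers or running time.

\subsection{Related Studies}

Regularizers that attract weights to a grid are used in \cite{BWL}. Ma and Xiao \cite{MX} proved that, for piecewise affine regularizers with nonzero slopes, every critical point has at most $M$ unquantized weights. The rounding method of \cite{DiscQuant} similarly leaves $O(M)$ weights unrounded. These are upper bounds, and they say nothing when $M\ge N$. Our construction leaves a smaller fraction than $\min(\alpha,1)$ unquantized for every $\alpha$, and it comes with a matching lower bound. Its penalty is the variance of stochastic rounding, which was proposed as a regularizer in \cite{LOTION}. We use it with a smaller coefficient.

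The stability criterion of \cite{KSI} is that of de Almeida and Thouless \cite{AT}; see \cite{SX} for its use with nonconvex sparse penalties. The closest rigorous result is due to Vilucchio et al.\ \cite{VDRGK}. They proved the RS formula for separable weakly convex penalties when this criterion holds. Our soft quantizer is of that type, and its error formula is the RS prediction. We add a description of all its local minima, and a converse that needs neither separability nor weak convexity.

Our notion of stability is Aldous's asymptotic essential uniqueness \cite{Aldous}. Its opposite, the multiple valley property, was developed for Gaussian fields in \cite{Chatterjee,DEZ}. For mixed even $p$-spin models, exponentially many valleys were obtained from the Parisi formula in \cite{CHL}. Expected numbers of local minima of Ising spin glasses in a field are computed in \cite{MW}. Our loss is not a Gaussian field, and our proof uses no formula for its minimum.

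Several of our tools come from elsewhere. Proposition \ref{prop:identity} extends the identity behind generalized cross-validation, which is proved for convex penalties by Gaussian integration by parts in \cite{Bellec,BDKPT}. Ramsey's theorem and positive correlation along reversible chains are used in a similar way in work on the overlap gap property \cite{GK,HS}. Perturbing a Gibbs measure to make norms concentrate is standard \cite{Panchenko}. The analysis of our construction follows the Kac--Rice approach to landscape trivialization \cite{FLD}.

\section{Problem Setup}

For vectors of any dimension we use the normalized inner product $(v,v')=v^\top v'/N$ and norm $\|v\|=(v,v)^{1/2}$. Distances and balls refer to this norm. The Euclidean norm is $\|\cdot\|_2$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\subsection{Quantization}

An \emph{$(R,B,p)$-format} is a set
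\[
\mathcal W=\{w\in\R^N:\|w\|\le R\}\cap\bigcup_j V_j ,
\]
where the union is over at most $2^{BN}$ affine subspaces $V_j$ of dimension at most $pN$. A point of $\mathcal W$ is specified by $BN$ bits and $pN$ real numbers. The constants $R,B,p$ do not depend on $N$.

A scalar quantizer with a finite alphabet $\Omega$ gives $\mathcal W=\Omega^N$, with $p=0$. Any vector codebook of bounded rate also has $p=0$. A learned real scale for each group of $G$ weights gives $p=1/G$. Mixed precision, where any $pN$ coordinates may leave the grid, is included because naming those coordinates takes $N$ bits.

\subsection{Learning Problem with Linear Model}

Fix $\alpha,\rho,\sigma>0$ and let $M=\lfloor\alpha N\rfloor$. The matrix $X\in\R^{M\times N}$ has independent $\mathcal N(0,1/N)$ entries. We observe $y=Xw^0+\varepsilon$, where $w^0\sim\mathcal N(0,\rho I)$, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $X$ are independent.

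A \emph{penalty} is a lower semicontinuous function $\pi:\{\|w\|\le R\}\to(-\infty,\infty]$ that is finite somewhere and does not depend on the data. Penalties and formats that are random but independent of $(X,w^0,\varepsilon)$ are handled by conditioning. The empirical risk, the generalization error and the overlap are
\[
E(w)=\tfrac12\|y-Xw\|^2+\pi(w),\qquad
E_g(w)=\tfrac12\big(\sigma^2+\|w-w^0\|^2\big),\qquad
m(w)=\frac{(w,w^0)}{\rho}.
\]
The problem of \cite{KSI}, written in terms of the quantized weights, has $\pi(w)=\frac\lambda2\|w\|^2$ on $\Omega^N$ and $\pi=\infty$ elsewhere.

For $\lambda>0$, let $m_\lambda\in(0,\min(1,\alpha))$ solve $(1-m)(\alpha-m)=\lambda m$. Define
\[
\mathcal E(m)=\frac{\alpha\,(\sigma^2+\rho(1-m)^2)}{2(\alpha-m^2)},\qquad |m|<\sqrt\alpha .
\]
Ridge regression with coefficient $\lambda$ has limiting overlap $m_\lambda$ and limiting error $\mathcal E(m_\lambda)$; see Appendix \ref{app:soft}. For $\lambda=\sigma^2/\rho$ it is the posterior mean, and we write $m_*$ for its overlap. The derivative of $\mathcal E$ has the sign of $\sigma^2m-\rho(1-m)(\alpha-m)$, whose roots are $m_*$ and $\alpha/m_*$. Thus $\mathcal E$ decreases up to $m_*$ and increases afterwards. We set
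\begin{equation}\label{eq:Estar}
E^*(p)=\mathcal E\big(\min(\sqrt{\alpha p},\,m_*)\big),\qquad p_*=m_*^2/\alpha .
\end{equation}

\subsection{Stable and Glassy Phases}

Let $\mathcal S_\tau=\{w:E(w)\le\min E+\tau\}$. Let $\mathcal V(\tau,\delta)$ be the largest number of points of $\mathcal S_\tau$ with pairwise distances at least $\delta$. A sequence of problems is
\begin{itemize}
\item \emph{stable} if for every $\delta>0$ there is $\tau>0$ such that $\mathcal V(\tau,\delta)=1$ w.h.p.;
\item \emph{glassy} if there is $\delta>0$ such that, for every $\tau>0$, there is $c>0$ with $\mathcal V(\tau,\delta)\ge e^{cN}$ w.h.p.
\end{itemize}
In the second definition the separation $\delta$ stays fixed as the tolerance $\tau$ shrinks. We use these notions as landscape counterparts of the RS and RSB phases.

\section{Replica Analysis}

We study $K$ actual copies of the problem that share $X$ and $w^0$ and have correlated noise. Append $K+1$ independent Gaussian columns to $X$, obtaining $\tilde X\in\R^{M\times(N+K+1)}$ with $\mathcal N(0,1/N)$ entries. Let $f_0,\dots,f_K$ be the standard basis of $\R^{K+1}$, and fix $t\in[0,1]$. For copy $a$ with error vector $v^a=w^0-w^a$, put
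\[
n^a=\sigma\sqrt N\,(\sqrt{1-t}\,f_0+\sqrt t\,f_a),\quad
\varepsilon^a=\tilde X[0;n^a],\quad
\xi^a=[v^a;n^a],\quad u^a=\tilde X\xi^a ,
\]
where brackets denote stacking. Each $(X,\varepsilon^a)$ has the law of $(X,\varepsilon)$. The vector $u^a=Xv^a+\varepsilon^a$ is the training residual, and $\|\xi^a\|^2=2E_g(w^a)$.

Our first tool concerns landscapes with few valleys. It produces near-minimizers of the copies that form a regular simplex of any small prescribed size, on which $\tilde X$ acts as a similarity.

\begin{proposition}\label{prop:identity}
Given $C_0$, there are $C,\delta_0>0$, depending only on $\alpha,\sigma,C_0$, with the following property. Fix $K\ge2$, $r\in(0,\sigma]$, $\delta\in(0,\delta_0]$ and $\tau,c_1>0$. Let $c>0$ be small enough and then $N$ large enough, in terms of these constants only.

Let $\mathcal T\subset\{\|v\|\le C_0\}$ have at most $N^N$ points, let $\pi:\mathcal T\to\R$, and let $|\hat Q|\le C_0$. Let $\mathcal S(X,\varepsilon)$ be the set of $v\in\mathcal T$ at which $\frac12\|Xv+\varepsilon\|^2+\pi(v)$ is within $\tau$ of its minimum. Suppose that on an event $\mathcal G$ for $(X,\varepsilon)$, with $\PP(\mathcal G)\ge e^{-2cN}$,
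\begin{enumerate}
\item[(G1)] $\|X\|_{\op}\le C_0$ and $\|\varepsilon\|\le C_0$;
\item[(G2)] $\mathcal S(X,\varepsilon)$ is covered by at most $e^{cN}$ balls of radius $\delta$;
\item[(G3)] $|(\varepsilon,Xv+\varepsilon)-\sigma^2\hat Q|\le C_0\delta$ for all $v\in\mathcal S(X,\varepsilon)$.
\end{enumerate}
Then $-C\delta\le\hat Q\le\alpha+C\delta$. Moreover, for some $t$, the following has probability at least $e^{-c_1N}$: every $(X,\varepsilon^a)$ is in $\mathcal G$, and there are $v^a\in\mathcal S(X,\varepsilon^a)$ with
\begin{align}
\big|\,\|\xi^a-\xi^b\|-r\,\big|&\le6\delta &&(a\ne b),\label{eq:simplex}\\
\Big|(u^a,u^b)-\frac{\hat Q^2}{\alpha}(\xi^a,\xi^b)\Big|&\le C\delta &&(\text{all }a,b).\label{eq:gcv}
\end{align}
\end{proposition}

Our second tool limits how much $\tilde X$ can contract such a simplex inside a format. Let $\mathcal J(w,x)$ be the set of indices $j$ for which $V_j$ is within distance $x$ of $w$. Given $\eta\in(0,1)$, call $w\in\mathcal W$ \emph{$r$-regular} if
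\[
\#\mathcal J(w,5r)\le e^{\eta^2N/8}\,\#\mathcal J(w,\eta r).
\]

\begin{lemma}\label{lem:geometry}
Fix $R,r,\eta$, and let $K\eta^2/4\ge1+\log(1+2R/(\eta r))$ and $\delta\le r/(52K)$. For large $N$, each $(R,B,p)$-format and each $t$, the following holds with probability at least $1-e^{-N}$. All $r$-regular $w^1,\dots,w^K$ that satisfy \eqref{eq:simplex} have $\|\xi^a-\bar\xi\|\ge r/3$ for every $a$, and
\[
\sum_a\|\tilde X(\xi^a-\bar\xi)\|\ \ge\ (\sqrt\alpha-\sqrt p)\sum_a\|\xi^a-\bar\xi\|-CK\eta r .
\]
Here $\bar\xi=K^{-1}\sum_a\xi^a$, and $C$ depends only on $\alpha$.
\end{lemma}

The proofs are in Appendices \ref{app:identity} and \ref{app:main}. The two statements combine as follows. Every point of a format is regular at one of boundedly many scales, and this is the only place where $B$ matters. For Gaussian true weights, (G3) holds with $\hat Q=\alpha-m$. The similarity ratio $(\alpha-m)/\sqrt\alpha$ must then be at least $\sqrt\alpha-\sqrt p$, which means $m\le\sqrt{\alpha p}$.

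\section{Result}

\subsection{Phase Diagram}

\begin{theorem}\label{thm:main}
Fix $R,B,\eta>0$ and $p\in[0,1]$. There is $\delta>0$ such that, for every $\tau>0$, there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$, every $(R,B,p)$-format $\mathcal W$ and every penalty, with probability at least $1-e^{-cN}$ at least one of these statements holds:
\begin{enumerate}
\item[(i)] $\mathcal V(\tau,\delta)\ge e^{cN}$;
\item[(ii)] every global minimizer $\hat w$ that lies in $\mathcal W$ satisfies
\begin{gather*}
-\eta\le m(\hat w)\le\sqrt{\alpha p}+\eta,\qquad E_g(\hat w)\ge E^*(p)-\eta,\\
\Big|\,\|y-X\hat w\|^2-\frac{2(\alpha-m(\hat w))^2}{\alpha}E_g(\hat w)\Big|\le\eta .
\end{gather*}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The value $E^*(0)=(\sigma^2+\rho)/2$ is the error of the zero predictor. Hence every fully quantized scheme that beats the zero predictor by a constant w.h.p.\ is glassy. For scalar quantizers no assumption on the error is needed.

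\begin{corollary}\label{cor:scalar}
Let $\Omega\subset\R$ be finite with at least two points, and let $\lambda\ge0$. For all $\alpha,\rho,\sigma>0$, the minimization of $\frac12\|y-Xw\|^2+\frac\lambda2\|w\|^2$ over $\Omega^N$ is glassy.
\end{corollary}

\begin{proof}
Let $h(x)=\min_{d\in\Omega}\{\frac{\alpha+\lambda}2d^2-\alpha xd\}$. This function is concave and not affine, so $\EE h(w^0_1)<h(0)$. Choose each $w_i$ to attain $h(w^0_i)$. The resulting vector is independent of $(X,\varepsilon)$, so w.h.p.
\[
\min E\le\tfrac\alpha2(\sigma^2+\rho)+\EE h(w^0_1)+o(1).
\]
If (ii) holds with $p=0$, and $\|w^0\|^2$ is within $\eta$ of $\rho$, then
\[
\min E=\tfrac\alpha2(\sigma^2+\rho)+\tfrac{\alpha+\lambda}2\|\hat w\|^2+O(\eta)\ge\tfrac\alpha2(\sigma^2+\rho)+h(0)-O(\eta).
\]
For small $\eta$ these bounds conflict, so (i) holds w.h.p.
\end{proof}

The RS regions drawn in \cite{KSI} therefore contain no point with a stable landscape. This is consistent with their criterion read literally. If a jump of height $\Delta$ is replaced by a ramp of width $x$, the integral of the squared derivative is of order $\Delta^2/x$, which diverges as $x\to0$.

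\subsection{Optimal Error in Stable Phase}

Call $x$ \emph{stably achievable with fraction $p$} if, for some $R$ and $B$, there are $(R,B,p)$-formats and penalties with two properties. The problems are stable, and w.h.p.\ every minimizer lies in the format and has $E_g\le x$.

\begin{theorem}\label{thm:tradeoff}
For every $p\in[0,1]$, the infimum of the values that are stably achievable with fraction $p$ is $E^*(p)$.
\end{theorem}

The lower bound is immediate from Theorem \ref{thm:main}. The upper bound is proved in Section \ref{sec:soft}.

For example, take $(\sigma,\alpha)=(0.01,1.5)$ as in the phase diagrams of \cite{KSI}, and $\rho=1$. The Bayes-optimal error is about $1.5\times10^{-4}$, and approaching it stably requires $p\ge p_*\approx0.666$. With $p=0.1$, no stable scheme has error below $0.2$. Learned scales help only in proportion to their number: with groups of size $G$, stability forces $m\le\sqrt{\alpha/G}$ in the limit.

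\subsection{Effect of Overparameterization}

Dividing the equation for $m_*$ by $m_*\sqrt\alpha$ gives
\[
\sqrt{p_*}+\frac1{\sqrt{p_*}}=\sqrt\alpha+\frac{1+\sigma^2/\rho}{\sqrt\alpha}.
\]
Thus the required fraction $p_*$ has a single peak, at $\alpha=1+\sigma^2/\rho$, and vanishes as $\alpha\to0$ or $\alpha\to\infty$. As $\sigma\to0$ it tends to $\min(\alpha,1/\alpha)$. In this limit the number of real parameters needed is $\min(M,N^2/M)$ to leading order. At the interpolation threshold $M=N$, this is all of them.

\section{Soft Quantizer and Its Threshold}\label{sec:soft}

Give coordinate $i$ the grid $\Delta(\Z+\theta_i)$, where the offsets $\theta_i$ are independent, uniform on $[0,1)$, and independent of everything else. Let $d_i^-\le w_i<d_i^+$ be the grid points adjacent to $w_i$. For $\lambda,\kappa,\Delta>0$, consider on $\R^N$
\begin{equation}\label{eq:soft}
\pi(w)=\frac\lambda2\|w\|^2+\frac{\lambda+\kappa}{2N}\sum_{i=1}^N(w_i-d_i^-)(d_i^+-w_i).
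\end{equation}
In each coordinate, $N\pi$ has a kink at every grid point and curvature $-\kappa$ in between.

\begin{theorem}\label{thm:soft}
Let $m=m_\lambda$ and $\kappa_c=(\alpha-m)^2/\alpha$.
\begin{enumerate}
\item[(a)] Let $0<\kappa<\kappa_c$ and $p=m\big(1-\kappa/(\alpha-m)\big)$. There is $\gamma>0$ such that w.h.p.\ every local minimizer $\hat w$ has $(p+o(1))N$ coordinates off the grid and satisfies
\begin{gather*}
E(w)-E(\hat w)\ge\gamma\|w-\hat w\|^2-o(1)\quad\text{for all }w,\\
E_g(\hat w)=\mathcal E(m)+\frac{\alpha(1-p)^2\Delta^2}{24(\alpha-m^2)}+o(1).
\end{gather*}
The $o(1)$ terms are uniform in $w$ and $\hat w$. In particular, the problem is stable.
\item[(b)] If $\kappa>\kappa_c$, the problem is glassy.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:soft}. As $\kappa$ increases from $0$ to $\kappa_c$, the unquantized fraction falls from $m$ to $m^2/\alpha$. Stability is thus lost exactly at the bound of Theorem \ref{thm:main}. Averaging the risk over stochastic rounding, as in \cite{LOTION}, gives coefficients that concentrate at $\kappa=\alpha$, which exceeds $\kappa_c$.

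This construction fits the setting of Section 2. Since $E(w)\ge\frac\lambda2\|w\|^2$ and $E(0)$ is bounded w.h.p., the set $\mathcal S_1$ lies w.h.p.\ in a ball of fixed radius $R$. We may restrict $\pi$ to that ball. Consider the subspaces obtained by fixing all but at most $pN$ coordinates to grid values. By a volume bound, at most $2^{BN}$ of them meet the ball, for some $B=B(R,\Delta)$. They form an $(R,B,p)$-format.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:tradeoff}]
For $p=0$, allow only $w=0$. For $p>0$, choose $\lambda$ with $m_\lambda$ slightly below $\min(\sqrt{\alpha p},m_*)$. Take $\kappa<\kappa_c$ so close to $\kappa_c$ that the fraction in Theorem \ref{thm:soft}(a) is less than $p$. For small $\Delta$, the error is arbitrarily close to $E^*(p)$.
\end{proof}

\section{Discussion and Conclusion}

We determined the best error compatible with a stable landscape in Gaussian linear regression with quantized weights. It depends on the number of real parameters and not on the bounded number of bits per weight. No choice of alphabet, range or ridge coefficient makes scalar quantized regression stable.

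Three limits of these results should be noted. First, the separation $\delta$ that our proof gives is small and decreases with $B$. Second, we do not compute the error of the hard-quantized minimizer. The RS formula may approximate it well, and nothing here contradicts the message passing experiments of \cite{KSI}. Third, the lower bound applies to minimizers of a penalized risk, so it does not restrict rounding after training. The true size of $\delta$, the case $\kappa=\kappa_c$ and the extension to correlated designs remain open.

\appendix

\section{Proof of Proposition \ref{prop:identity}}\label{app:identity}

Here $C$ and $O(\cdot)$ depend only on $\alpha,\sigma,C_0$. We write $E(v)=\frac12\|Xv+\varepsilon\|^2+\pi(v)$, and $E^a$ for the same function with noise $\varepsilon^a$. The set $\mathcal S(X,\varepsilon)$ takes finitely many values. For each value that occurs on $\mathcal G$, fix a numbered cover as in (G2), with centers of norm at most $C_0+1$.

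\subsection*{Step 1: Copies at a prescribed distance}

A \emph{state} is a triple $\omega=(X,\varepsilon,g)$, where $g\sim\mathcal N(0,I_N)$ is independent. It is \emph{good} if $(X,\varepsilon)\in\mathcal G$ and $\|g\|\le2$. Let $\hat v(\omega)$ minimize $E(v)-\ell\,(g,v)$ over $\mathcal T$, with a fixed rule for ties. Choose the constant $\ell\in(0,1)$ so small that
\begin{equation}\label{eq:ell}
\omega\text{ good},\quad(X,\varepsilon^*)\in\mathcal G,\quad\|\varepsilon-\varepsilon^*\|\le2\ell
\quad\Longrightarrow\quad\hat v(\omega)\in\mathcal S(X,\varepsilon^*).
\end{equation}
This is possible because the two objectives differ uniformly by at most $C\ell$.

Consider the reversible Markov chain that keeps $X$, redraws $g$, and replaces $\varepsilon$ by $\vartheta\varepsilon+\sqrt{1-\vartheta^2}\,\varepsilon'$, where $\varepsilon'$ is fresh noise. Call a step $\omega\to\omega'$ \emph{short} if both states are good and $\|\hat v(\omega)-\hat v(\omega')\|\le2\delta$.

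In stationarity, $\omega$ and $\omega'$ are independent and identically distributed given $X$ and a midpoint noise $\bar\varepsilon$ that has correlation $\sqrt\vartheta$ with both. Let $q$ be the conditional probability that $\omega$ is good and $\|\varepsilon-\bar\varepsilon\|\le\ell$. Fix $\vartheta<1$ so close to $1$ that $\sigma\sqrt{2(1-\vartheta^2)}\le\delta$, and that $\|\varepsilon-\bar\varepsilon\|\le\ell$ w.h.p.\ given any $\varepsilon$ of norm at most $C_0$. Then $\EE q\ge\PP(\mathcal G)/2$.

If $q>0$, pick $\varepsilon^*$ within $\ell$ of $\bar\varepsilon$ such that $(X,\varepsilon^*)\in\mathcal G$. By \eqref{eq:ell}, all states counted by $q$ have their minimizer in $\mathcal S(X,\varepsilon^*)$. By (G2) and Cauchy--Schwarz, a step is therefore short with probability at least $e^{-cN}\EE q^2\ge e^{-6cN}$.

Let $\mathsf P$ be the transition operator restricted to short steps. It is self-adjoint, so
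\[
\EE\,\mathsf P^{2j}1=\EE(\mathsf P^j1)^2\ge(\EE\,\mathsf P^j1)^2 .
\]
Put $t_i=1-\vartheta^{2i}$, and fix a power of two $I$ with $t_I\ge1/2$. Then $I$ consecutive steps are all short with probability at least $e^{-6IcN}$. Run $K_0$ conditionally independent paths from one starting state. By Jensen's inequality, all their steps are short with probability at least $e^{-6IK_0cN}$.

On this event, let $v_i^a$ be the minimizer on path $a$ at time $i$, and put
\[
d_i^{ab}=\big(\|v_i^a-v_i^b\|^2+2\sigma^2t_i\big)^{1/2}.
\]
This sequence starts at $0$, ends at a value at least $\sigma\ge r$, and changes by at most $5\delta$ per step. Color the pair $\{a,b\}$ by $(\lfloor d_i^{ab}/\delta\rfloor)_{i\le I}$. The number of colors is bounded independently of $N$ and $c$. By Ramsey's theorem, for a suitable constant $K_0$ there are $K$ paths whose pairs all have the same color. At the first time $i\ge1$ when one fixed pair of them reaches $r$, all pairs satisfy \eqref{eq:simplex}.

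For a fixed time $i\ge1$ and a fixed set of $K$ paths, the states have the law of the $K$ copies with $t=t_i$, together with independent fields $g^1,\dots,g^K$. Apply the pigeonhole principle to the time, the set of paths, the inner products rounded to precision $\delta$, and the numbers of the covering balls that contain the minimizers.

We obtain $t$, bounded numbers $U_{ab},G_{ab}$, and an event $A_0$ with $\PP(A_0)\ge e^{-C'cN}$, where $C'$ does not depend on $c$ or $N$. On $A_0$ all $K$ states are good. Their minimizers $\hat v^a$ lie in $\mathcal S(X,\varepsilon^a)$ and satisfy \eqref{eq:simplex} and
\begin{equation}\label{eq:A0}
|(\hat u^a,\hat u^b)-U_{ab}|\le\delta,\qquad
|(\hat\xi^a,\hat\xi^b)-G_{ab}|\le\delta,\qquad
\|\hat v^a-o^a\|\le\delta .
\end{equation}
Here $o^a$ is the center with a fixed number, or $0$ if there is none. It is a function of $(X,\varepsilon^a)$ alone.

We take $c\le c_1/C'$. It remains to prove the bounds on $\hat Q$ and the relation $U_{ab}=\hat Q^2G_{ab}/\alpha+O(\delta)$. Both are statements about deterministic numbers, so we may prove them under another probability measure.

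\subsection*{Step 2: A measure under which each copy has one valley}

Let $s>0$ be small, and let $A$ be the image of $A_0$ under the shifts $g^a\mapsto g^a+so^a$. The centers do not depend on the fields. The formula for the density of a shifted Gaussian and Cauchy--Schwarz give
\[
\PP(A)\ge\PP(A_0)^2e^{-K(C_0+1)^2s^2N}\ge e^{-CKs^2N},
\]
provided that $c\le s^2/C'$. Define
\[
H^a(v)=E^a(v)-\ell\,(g^a,v)+\tfrac12\ell s\|v\|^2 .
\]
At a point of $A$, this equals the objective before the shift plus $\frac12\ell s\|v-o^a\|^2$, up to a constant. Let $\hat v^a$ still denote the minimizer before the shift. Then
\begin{equation}\label{eq:gap}
H^a(v)\ge H^a(\hat v^a)+\tfrac32\ell s\delta^2\qquad\text{whenever }\|v-o^a\|\ge2\delta .
\end{equation}
The gap is linear in $s$, while its cost in log-probability is quadratic in $s$.

The vector $Z=(\sqrt N\tilde X,g^1,\dots,g^K)$ is standard Gaussian. Let $d(Z)$ be its distance to $A$ in the normalized norm. Let $\tilde\PP$ have density proportional to $e^{-\delta Nd(Z)}$ with respect to $\PP$. For small $s$,
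\begin{equation}\label{eq:tail}
\tilde\PP(d\ge x)\le e^{-\delta xN}/\PP(A)\le e^{-\delta xN/2}\qquad(x\ge s^{3/2}).
\end{equation}
Moving a distance $x\le1$ from a point of $A$ changes $H^a(v)$, $\varepsilon^a$ and $u^a$ by at most $Cx$, uniformly in $v$. Fix $s$ so small that $s^{3/2}\le\delta$ and that, on $\{d<s^{3/2}\}$, the gap \eqref{eq:gap} inherited from a nearby point of $A$ is still at least $\ell s\delta^2$. The choice of $s$ does not depend on $c$.

Let $\beta=N^{1/4}$ and $x_1,x_2\in[0,1]$. Give copy $a$ the Gibbs measure on $\mathcal T$ with weights
\[
\exp\big(-N\big[\beta H^a(v^a)+x_1\|\xi^a\|^2+\tfrac12x_2\|u^a\|^2\big]\big).
\]
Write $\langle\cdot\rangle$ for averages over independent samples. On $\{d<s^{3/2}\}$, the mass outside the ball in \eqref{eq:gap} is at most $N^N\exp(CN-\ell s\delta^2N^{5/4})$.

Take independent samples from copies $a$ and $b$; if $a=b$, take two independent samples from that copy. By \eqref{eq:A0} and (G3), outside an event of exponentially small probability,
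\begin{equation}\label{eq:conc}
(u^a,u^b)=U_{ab}+O(\delta),\quad(\xi^a,\xi^b)=G_{ab}+O(\delta),\quad(\varepsilon^a,u^a)=\sigma^2\hat Q+O(\delta).
\end{equation}
We always have $\|u^a\|,\|\varepsilon^a\|\le C(1+d)$. By \eqref{eq:tail}, the exceptional event contributes $o(1)$ to every expectation below, even after multiplication by $\beta$.

Finally, $\partial_{x_1}\langle\|\xi^a\|^2\rangle=-N\operatorname{Var}\|\xi^a\|^2$ and $\partial_{x_2}\langle\|u^a\|^2\rangle=-\frac N2\operatorname{Var}\|u^a\|^2$, where the variances are under the Gibbs measure. Integrating over $[0,1]^2$, we can fix $x_1,x_2$ with
\begin{equation}\label{eq:thermal}
\sum_a\tilde\EE\big[\operatorname{Var}\|\xi^a\|^2+\operatorname{Var}\|u^a\|^2\big]\le CK/N .
\end{equation}

\subsection*{Step 3: Integration by parts}

We have $\langle(u^a,u^b)\rangle=\sum_{\mu,i}\tilde X_{\mu i}F_{\mu i}$, where $F_{\mu i}=\langle u^b_\mu\rangle\langle\xi^a_i\rangle/N$. The function $d$ is $1$-Lipschitz in $\tilde X$ for the Frobenius norm. Gaussian integration by parts therefore gives
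\[
\Big|\tilde\EE\langle(u^a,u^b)\rangle-\frac1N\tilde\EE\sum_{\mu,i}\partial_{\mu i}F_{\mu i}\Big|\le\delta\,\tilde\EE\|F\|_F\le C\delta ,
\]
where $\partial_{\mu i}=\partial/\partial\tilde X_{\mu i}$. Put $\beta'=\beta+x_2$, and let a dot mark a further independent sample from the same copy. Then
\[
\partial_{\mu i}\langle\xi_i\rangle=-\beta'\langle u_\mu\xi_i(\xi_i-\dot\xi_i)\rangle,\qquad
\partial_{\mu i}\langle u_\mu\rangle=\langle\xi_i\rangle-\beta'\langle u_\mu\xi_i(u_\mu-\dot u_\mu)\rangle .
\]
It follows that
\[
\frac1N\sum_{\mu,i}\partial_{\mu i}F_{\mu i}
=\Big\langle\frac MN(\xi^a,\xi^b)-\beta'(u^a,u^b)(\xi^a,\xi^a-\dot\xi^a)-\beta'(\xi^a,\xi^b)(u^b,u^b-\dot u^b)\Big\rangle .
\]
Write $(\xi,\xi-\dot\xi)=\frac12\|\xi-\dot\xi\|^2+\frac12(\|\xi\|^2-\|\dot\xi\|^2)$, and do the same for $u$. By \eqref{eq:thermal}, the differences of squared norms contribute $O(\beta\sqrt{K/N})=o(1)$. The squared distances are nonnegative, so we may apply \eqref{eq:conc} to the factors that multiply them. With
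\[
\chi_a=\tfrac12\beta'\,\tilde\EE\langle\|\xi^a-\dot\xi^a\|^2\rangle\ge0,\qquad
D_b=\tfrac12\beta'\,\tilde\EE\langle\|u^b-\dot u^b\|^2\rangle\ge0,
\]
we obtain
\begin{equation}\label{eq:stein}
(1+\chi_a)U_{ab}=(\alpha-D_b)G_{ab}+O(\delta)(1+\chi_a+D_b).
\end{equation}

Repeat the calculation with $\xi^a$ replaced by the constant vector $[0;n^b]$. Its residual is $\varepsilon^b$, and its inner product with $\xi^b$ is $\sigma^2$. This gives
\[
\sigma^2\hat Q=(\alpha-D_b)\sigma^2+O(\delta)(1+D_b).
\]
For small $\delta_0$ it follows that $D_b\le C$ and $\alpha-D_b=\hat Q+O(\delta)$. In particular $\hat Q\le\alpha+C\delta$.

Replacing instead $\xi^b$ by $[0;n^a]$ gives
\[
(1+\chi_a)\sigma^2\hat Q=\alpha\sigma^2+O(\delta)(1+\chi_a).
\]
Hence $1/(1+\chi_a)=\hat Q/\alpha+O(\delta)$, and $\hat Q\ge-C\delta$. Dividing \eqref{eq:stein} by $1+\chi_a$ now yields $U_{ab}=\hat Q^2G_{ab}/\alpha+O(\delta)$. By \eqref{eq:A0}, the identity \eqref{eq:gcv} holds on $A_0$. \qed

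\section{Proofs of Lemma \ref{lem:geometry} and Theorem \ref{thm:main}}\label{app:main}

We use two standard facts. First, an $L$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/(2L^2)}$. Second, let $G$ be an $M\times n$ standard Gaussian matrix, $h$ a standard Gaussian vector, and $\Xi$ a closed set of Euclidean unit vectors. Gordon's inequality \cite{Gordon} states that
\begin{equation}\label{eq:escape}
\EE\min_{\xi\in\Xi}\|G\xi\|_2\ge\sqrt{M-1}-\EE\max_{\xi\in\Xi}h^\top\xi ,
\qquad \EE\|G\|_{\op}\le\sqrt M+\sqrt n .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
By \eqref{eq:simplex}, the squared distances are within $13r\delta$ of $r^2$. The Gram matrix of the vectors $\xi^a-\bar\xi$ is therefore within $13Kr\delta/2\le r^2/8$ of $\frac{r^2}2(I-K^{-1}\mathbf 1\mathbf 1^\top)$ in operator norm. It is at most $r^2I$, and $r/3\le\|\xi^a-\bar\xi\|\le r$.

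Take an $\eta r$-net of the ball of radius $R$, with at most $(1+2R/(\eta r))^N$ points. For a net point $o$, let $U_{a,j,o}$ be the linear span of $\{[o-w;n^a-\bar n]:w\in V_j\}$, where $\bar n$ is the mean of the $n^a$. Its dimension is at most $pN+1$. For $\mathbf j=(j_1,\dots,j_K)$, put
\[
f_{o,\mathbf j}(\tilde X)=\inf\sum_a\big(\|\tilde X\zeta^a\|-(\sqrt\alpha-\sqrt p)\|\zeta^a\|\big).
\]
The infimum is over tuples with Gram matrix at most $I$ such that each $\zeta^a$ is within $2\eta$ of $U_{a,j_a,o}$.

Let $s_a$ be the minimum of $\|\tilde X\zeta\|/\|\zeta\|$ over $U_{a,j_a,o}$. The $a$-th term is at least $-(\sqrt\alpha-\sqrt p-s_a)_+-4\eta\|\tilde X\|_{\op}$. By \eqref{eq:escape} and concentration, $\EE f_{o,\mathbf j}\ge-CK\eta$ for large $N$.

The Gram constraint makes $f_{o,\mathbf j}$ a $\sqrt K$-Lipschitz function of $\tilde X$ in Frobenius norm. Call $\mathbf j$ \emph{bad for $o$} if $f_{o,\mathbf j}<-(C+1)K\eta$. This has probability at most $e^{-K\eta^2N/2}$. Apply Markov's inequality and a union bound over the net. With probability at least $1-e^{-N}$, for every $o$, the bad tuples form a fraction at most $e^{-K\eta^2N/4}$ of $\mathcal J(o,3r)^K$.

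Now take $w^1,\dots,w^K$ as in the statement, and a net point $o$ within $\eta r$ of their mean. Since $\|w^a-o\|\le2r$,
\[
\mathcal J(w^a,\eta r)\subset\mathcal J(o,3r)\subset\mathcal J(w^a,5r).
\]
By regularity, $\prod_a\mathcal J(w^a,\eta r)$ is a fraction at least $e^{-K\eta^2N/8}$ of $\mathcal J(o,3r)^K$. It therefore contains a tuple that is not bad. The vectors $\zeta^a=(\xi^a-\bar\xi)/r$ are admissible for this tuple, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $C$ depends only on $\alpha,\rho,\sigma,R$. It suffices to prove (ii) for small $\eta$ with accuracy $C_1\eta$, where $C_1$ is a large constant of this kind.

\emph{Choice of constants.} Let $r_i=\min(\sigma,1)(\eta/5)^i$ for $1\le i\le\lceil8B/\eta^2\rceil$. We have $\eta r_i=5r_{i+1}$, and $1\le\#\mathcal J(w,x)\le2^{BN}$ for $w\in\mathcal W$. Hence every $w\in\mathcal W$ is $r_i$-regular for some $i$.

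Choose $K$ and then $\delta$ so that Lemma \ref{lem:geometry} applies at all these scales, $\sqrt\delta\le\eta\min_ir_i$, and $\delta\le\delta_0$. Since $\mathcal V$ is increasing in $\tau$, we may assume $\tau\le\delta$. Let $c$ be small. Suppose, for contradiction, that (i) and (ii) both fail with probability greater than $e^{-cN}$.

\emph{The overlap determines the fit to the noise.} Put $\nu=w^0/\rho-X^\top\varepsilon/\sigma^2$. Given $X$, the vectors $\nu$ and $y$ are jointly Gaussian and uncorrelated. So, given $(X,y)$, the vector $\nu$ is centered Gaussian with covariance $I/\rho+X^\top X/\sigma^2$.

When (i) fails, a maximal $\delta$-separated subset gives a $\delta$-cover of $\mathcal S_\tau$. It has fewer than $e^{cN}$ centers, which depend only on $(X,y)$. Take a union bound over the centers and use standard tail bounds. Apart from an event of probability $e^{-\delta^2N/C}$, the failure of (i) then implies the following:
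\begin{itemize}
\item $\|X\|_{\op}\le C$, and $|(\nu,w)|\le C\delta$ on $\mathcal S_\tau$;
\item $\|w^0\|^2$, $\|\varepsilon\|^2$ and $(\varepsilon,Xw^0)$ are within $\delta$ of $\rho$, $\alpha\sigma^2$ and $0$.
\end{itemize}
Since $(\varepsilon,Xw)=\sigma^2\big(m(w)-(\nu,w)\big)$, these bounds give
\begin{equation}\label{eq:df}
(\varepsilon,y-Xw)=\sigma^2(\alpha-m(w))+O(\delta)\qquad(w\in\mathcal S_\tau).
\end{equation}

\emph{Reduction to a finite set.} By Fubini's theorem we can fix $w^0$ so that these bounds hold, and (i) and (ii) fail, with conditional probability at least $e^{-cN}/2$. On this event the penalty of a minimizer lies in $[\min\pi,\min\pi+C]$.

By the pigeonhole principle there are a scale $r$, numbers $m,T,P,L$, and a subevent $\mathcal G$ of probability at least $e^{-2cN}$ with the following property. On $\mathcal G$, some minimizer $\hat w$ violates (ii), has $\|y-X\hat w\|^2$ within $\delta$ of $L$, and lies in the deterministic set
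\[
\mathcal C=\{w\in\mathcal W\ \ r\text{-regular}:\ |m(w)-m|\le\delta,\ |2E_g(w)-T|\le\delta,\ |\pi(w)-P|\le\delta\}.
\]
Cut $\mathcal C$ into at most $N^N$ cells of diameter at most $N^{-1/2}$. In each cell keep one point whose penalty is within $1/N$ of the infimum over the cell. Let $\mathcal T$ be the set of vectors $w^0-w$ for the points kept.

On $\mathcal G$, the minimum over these points is $\min E+o(1)$. Their sublevel set with tolerance $\tau/2$ therefore lies in $\mathcal S_\tau$. By \eqref{eq:df}, Proposition \ref{prop:identity} applies with tolerance $\tau/2$, $\hat Q=\alpha-m$ and $c_1=\delta^2/4$. In particular, $-C\delta\le m\le\alpha+C\delta$.

\emph{A further high-probability event.} Take $t$ from the proposition. For $v\in\mathcal T$, consider the direction of $\xi=[v;n^1]$. Its component orthogonal to both $[w^0;0]$ and $[0;n^1]$ has squared length at most
\[
\Lambda=1-\frac{\sigma^2+\rho(1-m)^2}{T}+C\delta .
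\]
By \eqref{eq:escape} and concentration, with probability at least $1-e^{-\delta^2N/2}$ all such $\xi$ satisfy
\begin{equation}\label{eq:one}
\|\tilde X\xi\|\ge(\sqrt\alpha-\sqrt\Lambda-2\delta)\|\xi\| .
\end{equation}
For large $N$ we have $e^{-c_1N}>e^{-N}+e^{-\delta^2N/2}$. So there is an outcome at which \eqref{eq:one} and the conclusions of Proposition \ref{prop:identity} and Lemma \ref{lem:geometry} all hold. We work at this outcome.

\emph{Conclusion.} Let $\bar u=\tilde X\bar\xi$. By \eqref{eq:gcv} and $\hat Q\ge-C\delta$,
\[
\|u^a-\bar u\|\le\frac{\alpha-m}{\sqrt\alpha}\|\xi^a-\bar\xi\|+C\sqrt\delta .
\]
Sum over $a$ and compare with Lemma \ref{lem:geometry}. Since $\sqrt\delta\le\eta r$, we get $m\le\sqrt{\alpha p}+C\eta$.

Next, \eqref{eq:gcv} with $a=b=1$ and \eqref{eq:one} give $m/\sqrt\alpha\le\sqrt\Lambda+C\sqrt\delta$. As $m\ge-C\delta$, squaring gives
\[
\frac{\sigma^2+\rho(1-m)^2}{T}\le1-\frac{m^2}\alpha+C\sqrt\delta .
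\]
Because $T\le C$, the quantity $1-m^2/\alpha$ is bounded below by a positive constant. Hence $T/2\ge\mathcal E(m)-C\sqrt\delta$. By the monotonicity of $\mathcal E$ and the bound on $m$, this is at least $E^*(p)-C\eta$.

Finally, $(X,\varepsilon^1)\in\mathcal G$. The point $w^0-v^1$ has risk within $\tau\le\delta$, and penalty within $2\delta$, of those of the corresponding $\hat w$. So $\|u^1\|^2=L+O(\delta)$, and \eqref{eq:gcv} gives $L=(\alpha-m)^2T/\alpha+O(\delta)$.

These relations among the deterministic numbers $m,T,L$ show that $\hat w$ satisfies (ii) on $\mathcal G$ when $C_1$ is large. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:soft}}\label{app:soft}

Put $\hat Q=\alpha-m$, $\hat\Theta=\hat Q+\lambda=\hat Q/m$, $\mu=\lambda+\kappa$ and $H=X^\top X+\lambda I$. In case (a),
\[
p=\frac{\hat Q-\kappa}{\hat\Theta}=1-\frac\mu{\hat\Theta},\qquad\hat Q>\sqrt{\alpha\kappa},\qquad\frac{m^2}\alpha<p<1 .
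\]

\subsection*{Step 1: Determinants}

Let $X_S$ consist of the columns of $X$ indexed by $S$. Let $J(x)=\alpha\log(\alpha/x)-\alpha+x\ge0$.

\begin{lemma}\label{lem:det}
W.h.p., $\det H=\hat\Theta^Ne^{N(J(\hat Q)+o(1))}$, and every $S$ with $X_S^\top X_S\succeq\kappa I$ has $\#S/N\le(\sqrt\alpha-\sqrt\kappa)_+^2+o(1)$. If $\kappa<\kappa_c$, every such $S$ also satisfies
\[
\det(X_S^\top X_S-\kappa I)\le(\hat Q-\kappa)^{\#S}e^{N(J(\hat Q)+o(1))}.
\]
\end{lemma}

\begin{proof}
Let $\nu_q$ be the Marchenko--Pastur limit of the spectrum of $X_S^\top X_S$ when $\#S/N\to q>0$. Its support begins at $(\sqrt\alpha-\sqrt q)_+^2$. For $z$ below this point, $\int(t-z)^{-1}d\nu_q(t)=1/(x_+-z)$, where $x_-<x_+$ are the roots of $qx=(\alpha-x)(x-z)$.

The function $f(x)=q\log(x-z)+J(x)$ has derivative $(x-x_-)(x-x_+)/(x(x-z))$. Hence
\begin{equation}\label{eq:logdet}
q\int\log(t-z)\,d\nu_q(t)=f(x_+),
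\end{equation}
because the two sides have the same derivative in $z$ and their difference vanishes as $z\to-\infty$. When $q<\alpha$, the identity extends to the edge by monotone convergence. For $q=1$ and $z=-\lambda$ we have $x_+=\hat Q$, which gives the formula for $\det H$.

We now make the convergence uniform in $S$, as in \cite{GZ}. The sum of a Lipschitz function over the singular values of $X_S$ is $O(\sqrt N)$-Lipschitz in Frobenius norm. It deviates from its mean by $\eta N$ with probability $e^{-c(\eta)N^2}$, which permits a union bound over all $S$. Therefore, almost surely, the spectrum converges to $\nu_q$ along every sequence of sets with $\#S/N\to q>0$, and $\|X\|_{\op}$ stays bounded.

It suffices to check the remaining claims along subsequences on which $\#S/N$ converges to some $q$. If $q=0$, they follow from $J\ge0$ and the bound on $\|X\|_{\op}$. If $q>0$, the constraint on $S$ forces $\kappa\le(\sqrt\alpha-\sqrt q)_+^2$, which is the bound on $\#S$.

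By upper semicontinuity and \eqref{eq:logdet} with $z=\kappa$, the upper limit of $N^{-1}\log\det(X_S^\top X_S-\kappa I)$ is at most $f(x_+)$. The two roots are positive with product $\alpha\kappa$, so $x_-\le\sqrt{\alpha\kappa}\le x_+$. Thus $x_+$ minimizes $f$ on $[\sqrt{\alpha\kappa},\infty)$, and $f(x_+)\le f(\hat Q)$.
\end{proof}

The same Stieltjes transform and its derivative give
\begin{equation}\label{eq:traces}
\frac1N\tr H^{-1}\to\frac1{\hat\Theta},\qquad\frac1N\tr H^{-2}\to\frac{\alpha}{\hat\Theta^2(\alpha-m^2)} .
\end{equation}
The ridge estimator is $w^\lambda=w^0+H^{-1}(X^\top\varepsilon-\lambda w^0)$. By \eqref{eq:traces} and concentration of Gaussian quadratic forms, $m(w^\lambda)\to m$ and $E_g(w^\lambda)\to\mathcal E(m)$ in probability.

\subsection*{Step 2: Local minimizers, and proof of (b)}

Let $z=w/\Delta-\theta$ and $\zeta=w^\lambda/\Delta-\theta$. Let $\phi(x)=\frac\mu2\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Up to an additive constant, $E(w)=\Delta^2F(z)$, where
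\[
F(z)=\frac12\big(z-\zeta,H(z-\zeta)\big)+\frac1N\sum_i\phi(z_i).
\]
Because of the offsets, $\zeta$ modulo $\Z^N$ is uniform on the torus and independent of $(X,w^0,\varepsilon)$.

At a local minimizer $z$, put $g=H(\zeta-z)$ and $S=\{i:z_i\notin\Z\}$. The first and second order conditions give
\begin{equation}\label{eq:kkt}
g_i=\phi'(z_i)\ \ (i\in S),\qquad|g_i|\le\mu/2\ \ (\text{all }i),\qquad X_S^\top X_S\succeq\kappa I .
\end{equation}
In the original variables, $\hat w=w^\lambda-\Delta H^{-1}g$.

Choose a global minimizer so that $z-\zeta$ is a measurable function of $X$ and $\zeta$ modulo $\Z^N$. Then $\hat w-w^\lambda$ is independent of $w^0$ and has norm at most $\Delta\mu/(2\lambda)$. Hence $m(\hat w)\to m$ in probability.

If $\kappa>\kappa_c$, then $(\sqrt\alpha-\sqrt\kappa)_+^2<m^2/\alpha$. Fix $p'$ strictly between these two numbers. By Lemma \ref{lem:det} and the remark on formats in Section \ref{sec:soft}, $\hat w$ lies w.h.p.\ in an $(R,B,p')$-format. Since $m>\sqrt{\alpha p'}$, alternative (ii) of Theorem \ref{thm:main} fails w.h.p.\ for small $\eta$. This proves (b).

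\subsection*{Step 3: Comparison with independent coordinates}

From now on $\kappa<\kappa_c$. The function $\psi(x)=x^2/2+\phi(x)/\hat\Theta$ is $p$-strongly convex. Let $\varphi=(\partial\psi)^{-1}$. This function equals the integer $k$ within distance $(1-p)/2$ of $k$, and has slope $1/p$ on the remaining intervals, which have length $p$.

By \eqref{eq:kkt}, the vector $Y=z+g/\hat\Theta$ satisfies $z=\varphi(Y)$ coordinatewise. Therefore
\[
\zeta=\Phi(Y):=\varphi(Y)+\hat\Theta H^{-1}(Y-\varphi(Y)).
\]
The map $\Phi$ is piecewise affine and commutes with integer translations, so it acts on the torus.

Consider the piece on which exactly the coordinates in $S$ lie on ramps. The $i$-th column of $H\,D\Phi$ is the $i$-th column of $(H-\mu I)/p$ if $i\in S$, and that of $\hat\Theta I$ otherwise. Thus
\[
\det D\Phi=\frac{\hat\Theta^N\det(X_S^\top X_S-\kappa I)}{(\hat Q-\kappa)^{\#S}\det H}.
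\]
By Lemma \ref{lem:det}, w.h.p.\ this lies in $[0,e^{o(N)}]$ on every piece allowed by \eqref{eq:kkt}. On those pieces $\Phi$ increases volume by a factor of at most $e^{o(N)}$. Since $\zeta$ is uniform and independent of the data, we obtain the following principle.

\medskip
\emph{Suppose that a property of $(X,w^0,\varepsilon,Y)$ fails with exponentially small probability when $Y$ is uniform on the torus and independent of $(X,w^0,\varepsilon)$. Then w.h.p.\ it holds at every local minimizer.}
\medskip

For such an independent $Y$, each coordinate lies on a ramp with probability $p$. This gives the count of coordinates off the grid.

Also, the variables $g_i=\hat\Theta(Y_i-\varphi(Y_i))$ are independent and uniform on $[-\mu/2,\mu/2]$. Restrict to the high-probability event that $\|w^\lambda-w^0\|$ is bounded. By the Hoeffding and Hanson--Wright inequalities, $E_g(w^\lambda-\Delta H^{-1}g)$ concentrates exponentially around
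\[
E_g(w^\lambda)+\frac{\Delta^2\mu^2}{24N}\tr H^{-2}.
\]
With \eqref{eq:traces} and $\mu=(1-p)\hat\Theta$, this is the error formula in (a).

\subsection*{Step 4: Quadratic growth}

For $z=\varphi(Y)$ and $\zeta=\Phi(Y)$, expanding the square gives
\[
\Gamma(x):=F(z+x)-F(z)=\frac12\|Xx\|^2-\frac{\hat Q}2\|x\|^2+\frac{\hat\Theta}N\sum_ib_i(x_i),
\]
where $b_i(x)=\psi(z_i+x)-\psi(z_i)-Y_ix$. By Step 3 we may take $Y$ uniform and independent of $X$. We must find $\gamma>0$ such that, for each $\eta>0$, the bound $\Gamma(x)\ge\gamma\|x\|^2-\eta$ holds for all $x$ outside an event of exponentially small probability.

We always have $\Gamma(x)\ge\frac\lambda2\|x\|^2-\mu\|x\|$, which handles $\|x\|\ge4\mu/\lambda$ if $\gamma\le\lambda/4$. On the remaining ball, $\Gamma$ has a bounded Lipschitz constant when $\|X\|_{\op}$ is bounded. It therefore suffices to treat finitely many spheres $\|x\|=r$.

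We use the Gaussian min-max theorem \cite{Gordon,TOH}. Let $G,h,h'$ be standard Gaussian and independent, let $x$ and $u$ range over compact sets, and let $\Psi$ be continuous. Then, for every real $a$,
\[
\PP\Big(\min_x\max_u\,[u^\top Gx+\Psi(x,u)]<a\Big)\le2\,\PP\Big(\min_x\max_u\,[\|x\|_2h'^\top u-\|u\|_2h^\top x+\Psi(x,u)]\le a\Big).
\]
This direction needs no convexity.

Put $s=mr/\sqrt\alpha$, and let $u$ range over the sphere $\|u\|=\hat Qr/\sqrt\alpha=\hat\Theta s$. Use $\frac12\|Xx\|^2\ge(u,Xx)-\frac12\|u\|^2$, and apply the theorem conditionally on $Y$. The norm $\|h'\|$ concentrates exponentially at $\sqrt\alpha$, and
\[
\hat Qr^2-\frac{\hat Q^2r^2}{2\alpha}-\frac{\hat Qr^2}2=\frac{\hat\Theta s^2}2 .
\]
It therefore remains to bound from below
\begin{equation}\label{eq:aux}
\hat\Theta\Big(\frac{s^2}2+\min_{\|x\|=r}\frac1N\sum_i\big[b_i(x_i)-sh_ix_i\big]\Big).
\end{equation}

The $i$-th summand is $p$-strongly convex. Its minimizer is $x_i^*=\varphi(Y_i+sh_i)-\varphi(Y_i)$, and its minimum value is
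\[
-\int_0^{sh_i}\big(\varphi(Y_i+t)-\varphi(Y_i)\big)\,dt .
\]
The function $\varphi(x)-x$ is periodic and $Y_i$ is uniform. Hence, for every $t$,
\[
\EE[\varphi(Y_i+t)-\varphi(Y_i)]=t,\qquad
\EE[\varphi(Y_i+t)-\varphi(Y_i)]^2\le t^2\,\EE\varphi'(Y_i)^2=t^2/p .
\]
So the minimum value has mean $-s^2/2$, and $\EE(x_i^*)^2\le s^2/p=r^2m^2/(\alpha p)<r^2$.

The minimum values and the $(x_i^*)^2$ are independent across $i$ and have exponential tails, so their averages concentrate exponentially. By strong convexity, and up to an arbitrarily small error, \eqref{eq:aux} is at least
\[
\frac{\hat\Theta p}2\min_{\|x\|=r}\|x-x^*\|^2\ \ge\ \frac{\hat\Theta}2\Big(\sqrt p-\frac m{\sqrt\alpha}\Big)^2r^2 .
\]
The coefficient of $r^2$ is positive because $p>m^2/\alpha$. Taking $\gamma$ to be the smaller of this coefficient and $\lambda/4$ completes the proof of (a). \qed

\end{document}
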